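# Distributed Learning Attains the Semidefinite Approximation Guarantee in Logarithmically Many Rounds for Reward-Coupled Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks how close to the global optimum a scalable distributed learner can be guaranteed to come in networked multi-agent reinforcement learning (NMARL). We consider $N$ agents on an arbitrary undirected network, with finite local spaces, independent initial states and transitions, and stationary local policies. Each reward is a weighted sum of separately observed terms in $[0,1]$, and each term involves at most $k$ neighboring agents. We develop a distributed role-coupled policy (DRCP) algorithm that knows neither the transitions nor the reward functions. For every class of local models and reward terms, its expected return attains the worst-case guarantee of the basic semidefinite relaxation, up to any fixed accuracy. It uses a number of episodes independent of $N$, and $O(\log N)$ communication rounds with $O(\log N)$ numbers per message. The hidden constants depend on the local spaces, $k$, the discount factor and the accuracy, and they are very large. Two converse results accompany the algorithm. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time planner of local policies has a better worst-case guarantee on any finite class, even if it is centralized and knows the model. Unconditionally, an algorithm whose information travels $o(\log N)$ hops is limited to the guarantee of a weaker linear relaxation. For two-route collision avoidance, the two approximation ratios are $0.878$ and $1/2$. The main new tool is a power iteration in which each agent drops out once it has spent a fixed budget.

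## I. Introduction

Many systems to which reinforcement learning is applied, such as robot fleets and wireless networks, consist of numerous decision makers whose payoffs depend on one another. In networked multi-agent reinforcement learning (NMARL), these agents sit on a graph, exchange messages with their neighbors, and try to maximize their average return.

An NMARL algorithm is scalable if what each agent must sample, store, compute and transmit grows at most mildly with the number $N$ of agents. We study the quality of the policies that such algorithms can guarantee.

### A. Related literature

Qu, Wierman and Li [2] introduced a scalable actor-critic method that reaches approximately stationary policies. Dai, Wang, Yu and Ren [1] studied agents with independent transitions and neighbor-dependent rewards, whose policies are coupled through their neighbors' parameters. They proved that their distributed scalable coupled policy (DSCP) algorithm is asymptotically stationary. Continuous spaces are treated in [3].

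Global guarantees are available under additional structure, such as weak interactions with entropy regularization [4] or gradient domination [5]. Without such structure, policy gradient can converge to a suboptimal policy even with two agents [6].

With independent transitions, choosing local policies is a constraint optimization problem, as observed by Nair et al. [7]. Centralized approximation of such problems is well understood. Following Goemans and Williamson [8], Raghavendra [9] showed that one semidefinite program (SDP) gives the best polynomial-time guarantee for every constraint satisfaction problem, assuming Khot's Unique Games Conjecture (UGC) [10]. Raghavendra and Steurer [11] gave a universal rounding scheme for it. Matrix multiplicative weights solve the SDP in nearly linear time [12], [13], using matrix exponentials and global normalizations inside an outer loop whose length grows with $N$.

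In the distributed setting, the small-message algorithms of [14], [15] guarantee a ratio of about $1/2$ for Max-Cut on general graphs. Near-optimal cuts on general graphs are obtained in [14] by solving whole clusters exactly, with unrestricted messages and computation. Yoshida [16] showed that a linear program (LP) describes what constant-time algorithms can achieve on bounded-degree constraint problems.

### B. Motivation

Two gaps remain in the model of [1]. First, stationarity says little about the return. In the collision problem of Section VI, the uniformly random policy is stationary under every differentiable parameterization, coupled or not, and it can earn half of the optimum. Second, the DSCP algorithm has every agent track the parameters of all agents, so its memory and messages grow linearly with $N$.

Exact optimality is out of reach, because the model contains Max-Cut. The natural standard is therefore the best efficient planner. This leads to the question of this paper: *Can agents that do not know the model, and only exchange short messages with their neighbors, guarantee as much as any efficient centralized planner, and how many rounds do they need?*

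### C. Contribution

All results concern finite local spaces, independent initial states and transitions, and separately observed reward terms that involve boundedly many agents. The benchmark is the best tuple of stationary local policies.

(i) **A global guarantee on every network**: We develop the DRCP algorithm. In expectation, and up to any fixed accuracy, it attains the SDP guarantee of every model class simultaneously (see Theorem 2). Its number of episodes is independent of $N$. It needs $O(\log N)$ rounds with $O(\log N)$ numbers per message, or $O(\log^2N)$ rounds with $O(1)$ numbers per message. No weak interaction, regularization or condition on the graph is required.

(ii) **Budgeted power iteration**: We give a local procedure that, in $O(\log N)$ rounds, produces a random vector with bounded moments whose expected quadratic value nearly matches that of any bounded vector (see Theorem 1). A constant number of calls then suffices for the semidefinite step.

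(iii) **Matching limits**: Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time planner has a better worst-case guarantee on any finite class (see Theorem 3 and Corollary 1). Unconditionally, information must travel $\Omega(\log N)$ hops to improve on the LP guarantee (see Theorem 4). The number of rounds is thus of optimal order whenever the two guarantees are separated.

Several ingredients are borrowed. Merging agents with similar vectors and repairing approximate SDP solutions are ideas of [11]. The outer loop is a Frank–Wolfe method in the style of [17], and the clustering is that of [18]. Theorem 3 is derived from [9], and Theorem 4 adapts the planted construction of [16]. Removing the vertices on which a spectral vector is large appears in Trevisan's sequential Max-Cut algorithm [19]. To our knowledge, the budgeted iteration, its analysis and the resulting distributed guarantee are new.

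Section II fixes notation, and Section III describes the problem and its relaxations. Section IV presents the algorithm, and Section V states its guarantees. Section VI works out an example, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notations

We write $[q]=\{1,\dots,q\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The mean of a function $f$ under a distribution $\mu$ is $\mu(f)$. Memory and messages are counted in real numbers, as in [1]. Arithmetic operations, square roots, comparisons and random draws have unit cost.

### B. Network

The agents $\mathcal N=[N]$, with $N\ge2$, are the vertices of an undirected graph, which need not be connected. The set $\mathcal N_i^r$ consists of the agents within distance $r$ of agent $i$, including $i$, and $\mathcal N_i=\mathcal N_i^1$. In one round, each agent may send one message to each neighbor.

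## III. The NMARL problem and its relaxations

### A. The NMARL problem setup

All agents have the same finite state space $\mathcal S$ and action space $\mathcal A$. Put $\mathcal X=\mathcal S\times\mathcal A$, and let $x_{i,t}\in\mathcal X$ be the state-action pair of agent $i$ at time $t$. Each agent has its own *local model*, consisting of an initial distribution $\rho_i$ and a kernel $\mathcal P_i(s'|s,a)$. Initial states and transitions are independent across agents. The rewards have the following form.

**Assumption 1.** Agent $i$ owns a finite set $\mathcal T_i$ of terms, and its reward is
$$r_i=\sum_{e\in\mathcal T_i}w_e\,r_e\big((x_j)_{j\in e}\big),\qquad w_e\ge0,\quad\sum_{e\in\mathcal T_i}w_e\le1 .$$
Each term $e\in\mathcal T_i$ has a scope, also written $e$, which is a tuple of at most $k$ distinct agents in $\mathcal N_i$. Each $r_e$ takes values in $[0,1]$.

**Remark 1.** If $|\mathcal N_i|\le k$, any bounded reward of the form considered in [1] is a single term after an affine rescaling. Pairwise rewards, such as collision penalties, have $k=2$ on networks of any degree.

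A local policy maps $\mathcal S$ to distributions on $\mathcal A$. For a tuple $\boldsymbol\pi=(\pi_i)_{i\in\mathcal N}$ of local policies and a discount factor $\gamma\in(0,1)$, define
$$J(\boldsymbol\pi)=(1-\gamma)\,\mathbb E\Big[\frac1N\sum_{t\ge0}\sum_{i}\gamma^tr_{i,t}\Big],\qquad J^*=\max_{\boldsymbol\pi}J(\boldsymbol\pi).$$
Once its parameters are fixed, a coupled policy of [1] is such a tuple. Hence $J^*$ bounds the return of all those policies, for every coupled radius.

### B. Preliminary results

Put $\omega_e=w_e/N$, so that $\sum_e\omega_e\le1$. Let
$$f_e\big((\pi_j)_{j\in e}\big)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,r_e\big((x_{j,t})_{j\in e}\big)\in[0,1].$$
A *menu* is a finite list $\pi^1,\dots,\pi^q$ of local policies. For $\boldsymbol b\in[q]^e$, we write $f_e(\boldsymbol b)$ for the value of $f_e$ at the listed policies. The identity in the next lemma is a form of the exact decomposition in [1, Lemma 1].

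**Lemma 1.** We have $J(\boldsymbol\pi)=\sum_e\omega_ef_e((\pi_j)_{j\in e})$. For every $\varepsilon>0$, there is a menu, depending only on $\mathcal S,\mathcal A,k,\gamma,\varepsilon$, such that rounding all policies to the menu changes every $f_e$ by at most $\varepsilon$. We call it an $\varepsilon$-menu.

A *class* $\mathcal C$ consists of a nonempty set of local models and a set of reward functions $r_e$. It is finite if both sets are finite. A problem belongs to $\mathcal C$ if it uses only these models and functions. Its network and weights are arbitrary.

An *instance* $I$ of $\mathcal C$ is the same object without a network. It consists of a finite set of variables, each carrying a model from $\mathcal C$, and finitely many terms from $\mathcal C$ on tuples of distinct variables, with weights $\omega_e\ge0$ of total at most one. Let $\mathrm{opt}(I)$ be the maximum of $\sum_e\omega_ef_e$ over all local policies.

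An *LP solution* of $I$ consists of a menu and distributions $\mu_e$ on $[q]^e$, such that each variable has the same marginal in all terms that contain it. Its value is $\sum_e\omega_e\mu_e(f_e)$. It is an *SDP solution* if, in addition, there are a unit vector $v_0$ and vectors $v_{i,b}$ with
$$\sum_{b\in[q]}v_{i,b}=v_0,\qquad\langle v_{i,b},v_{j,b'}\rangle=\mu_e^{ij}(b,b')\quad\text{for all }e\text{ and }i,j\in e. \tag{1}$$
Here $\mu_e^{ij}(b,b')$ is the probability that $i$ takes $b$ and $j$ takes $b'$, and $i=j$ is allowed. This is the basic SDP of [9].

Let $\mathrm{lp}(I)$ and $\mathrm{sdp}(I)$ be the suprema of the corresponding values. The *SDP guarantee* and the *LP guarantee* of $\mathcal C$ are
$$\Gamma_{\mathcal C}(c)=\inf\{\mathrm{opt}(I):\mathrm{sdp}(I)\ge c\},\qquad\Gamma^{\rm LP}_{\mathcal C}(c)=\inf\{\mathrm{opt}(I):\mathrm{lp}(I)\ge c\}, \tag{2}$$
where $I$ ranges over the instances of $\mathcal C$ and $\inf\emptyset=\infty$.

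**Lemma 2.** The function $\Gamma_{\mathcal C}$ is nondecreasing and convex, and $\Gamma_{\mathcal C}\ge\Gamma_{\mathcal C}^{\rm LP}$.

## IV. Distributed role-coupled policy algorithm

The algorithm gives each agent a short vector of parameters that describes how its policy should correlate with those of its neighbors. Nearby agents with similar parameters and similar dynamics then share a policy. We first describe the procedure that produces the parameters.

### A. Budgeted power iteration

Let $z=(z_i)_{i\in\mathcal N}$ have blocks $z_i\in\mathbb R^q$, and let $z_e$ stack the blocks in the scope of $e$. Suppose that the owner of each term $e$ holds a symmetric matrix $G_e$ with $\|G_e\|\le1$. We want to make
$$Q(z)=\sum_e\omega_e\,z_e^\top G_ez_e$$
large while keeping every block small. Define
$$d_i=\frac1N+\sum_{e\ni i}\omega_e,\qquad\langle z,z'\rangle_d=\sum_id_iz_i^\top z_i',\qquad(Sz)_i=\frac1{d_i}\sum_{e\ni i}\omega_e(G_ez_e)_i .$$
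Then $\sum_id_i\le k+1$. The operator $S$ is self-adjoint for $\langle\cdot,\cdot\rangle_d$, and $Q(z)=\langle z,Sz\rangle_d$. Its spectrum lies in $[-1,1]$, because $|Q(z)|\le\sum_e\omega_e\|z_e\|^2\le\|z\|_d^2$. Applying $S$ takes two rounds, one to the owners and one back.

For $\delta\in(0,1]$, set
$$M=I+\frac\delta4(S-\delta I),\qquad\sigma^2=\frac{\delta^3}{27q(k+1)},\qquad L=\frac{24k}\delta .$$
Let $T$ be the least integer with
$$(1+\delta^2/4)^{2T}\ge\frac{(k+1)N}{\sigma^2\delta}. \tag{3}$$
For $0\le t\le T$, draw $\xi_t\in\mathbb R^{Nq\times6}$ and $\zeta_t\in\mathbb R^{Nq}$ with independent standard Gaussian entries. Starting from $\Phi_0=\sigma I$, define
$$y_t=\Phi_t\xi_t,\qquad\Phi_{t+1}=MP_t\Phi_t,\qquad u=\sqrt L\sum_{t=0}^TP_t\Phi_t\zeta_t . \tag{4}$$
Here $P_t$ keeps the blocks of the agents that are *active* at time $t$ and sets the other blocks to zero. Agent $i$ is active at time $t$ if its rows $y_{s,i}$ of the probes $y_s$ satisfy
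$$\sum_{s\le t}\|y_{s,i}\|^2<1. \tag{5}$$

The matrices $\Phi_t$ are never formed. At step $t$, agent $i$ holds its own rows of $\Phi_t\xi_s$ and $\Phi_t\zeta_s$ for $s\ge t$. It tests (5), updates $u_i$, and takes part in applying $MP_t$ to the remaining arrays.

An ordinary power iteration would be dominated by the top eigenvector, which may be concentrated on a few agents and improve only their rewards. The budget removes those agents, so that other directions can grow. Since agents never return, the removals cannot conceal a growing direction among the survivors. This is the content of the next lemma.

**Lemma 3.** Let $M$ be a positive semidefinite operator on a Euclidean space, and let $P_0,\dots,P_T$ be orthogonal projections with decreasing ranges. If a unit vector $z$ in the range of $P_T$ satisfies $\langle z,Mz\rangle\ge\lambda>0$, then $P_TMP_{T-1}\cdots MP_0$ has operator norm at least $\lambda^T$.

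**Theorem 1.** For every $z$ with $\max_i\|z_i\|\le1$, the output $u$ of (4) satisfies
$$\mathbb E\,Q(u)\ge Q(z)-8k\delta,\qquad\mathbb E\|u_i\|^4\le3L^2\quad\text{for all }i .$$

The output may have larger blocks than $z$, but their size does not depend on $N$. This is all that the outer loop needs.

### B. DRCP algorithm

The agents have the following information.

**Assumption 2.** Each agent knows $N,\mathcal S,\mathcal A,k,\gamma$, and the scopes and weights of the terms it owns. The system can be restarted from its initial distribution. During an episode, an agent observes its own state-action pairs and the value of each term it owns.

Fix $\varepsilon\in(0,1)$ and an $\varepsilon$-menu of size $q$. Choose $H\ge1$ with $\gamma^H\le\varepsilon/2$, and let $\nu$ be given by Lemma 6 below. Set
$$\nu_0=\frac{\varepsilon}{3k|\mathcal X|},\qquad n=\Big\lceil\max\Big\{\frac{4q^{2k}}{\varepsilon^2},\frac{kq^2H|\mathcal X|}{\varepsilon\nu_0^2}\Big\}\Big\rceil,\qquad\Lambda=\frac9{\varepsilon\nu^2},\qquad\delta=\frac{\varepsilon}{8k\Lambda}.$$
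Finally, choose $K$ with $8\Lambda k^2L^2(1+\log K)/K\le\varepsilon$. None of these numbers depends on $N$.

**Step 1 (sampling)**: Run $n$ episodes of $H$ steps. In each episode, every agent draws a uniform menu index, announces it to its neighbors, and executes that policy. The owner of $e$ computes
$$\hat f_e(\boldsymbol b)=\min\Big\{1,\ \frac{q^{|e|}}n\sum_{\text{episodes}}\mathbb 1\{\text{the scope drew }\boldsymbol b\}\,(1-\gamma)\sum_{t<H}\gamma^tr_{e,t}\Big\}.$$
Let $o_i(b,t,x)$ be the probability that $x_{i,t}=x$ under $\pi^b$. For $t<H$, agent $i$ estimates it by $q/n$ times the number of episodes in which it drew $b$ and had $x_{i,t}=x$, truncated at one. Its *signature* is the array of these estimates, rounded down to multiples of $\nu_0$.

**Step 2 (parameters)**: For $\boldsymbol b\in[q]^e$, let $\chi(\boldsymbol b)$ stack the unit vectors in $\mathbb R^q$ that indicate its entries. Start from $D_{e,0}=0$. For $m=1,\dots,K$, the owner of $e$ sets
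$$G_e=\frac{D_{e,m-1}}{\sqrt{1+\|D_{e,m-1}\|^2}},\qquad\boldsymbol b_{e,m}\in\arg\max_{\boldsymbol b}\big\{\hat f_e(\boldsymbol b)-\Lambda\chi(\boldsymbol b)^\top G_e\chi(\boldsymbol b)\big\}. \tag{6}$$
The agents run (4) with these matrices and fresh randomness, and obtain $u_m$. The owner then updates
$$D_{e,m}=\Big(1-\frac1m\Big)D_{e,m-1}+\frac1m\Big(\chi(\boldsymbol b_{e,m})\chi(\boldsymbol b_{e,m})^\top-u_{m,e}u_{m,e}^\top\Big). \tag{7}$$
The parameter of agent $i$ is $\theta_i=K^{-1/2}[u_{1,i},\dots,u_{K,i}]\in\mathbb R^{q\times K}$. Let $\mu_e$ be the empirical distribution of $\boldsymbol b_{e,1},\dots,\boldsymbol b_{e,K}$. Then
$$D_{e,K}=\mu_e(\chi\chi^\top)-\theta_e\theta_e^\top, \tag{8}$$
so $D_{e,K}$ measures how far the rows of the parameters are from satisfying the inner-product constraints in (1).

**Step 3 (roles and clusters)**: Fix a finite $\nu$-net contained in the ball $\{\|\theta\|\le2\}$, and let $\bar\theta_i$ be the net point nearest to $\theta_i$. Agent $i$ draws a uniform color from $[\lceil k^2/\varepsilon\rceil]$. Its *role* consists of its signature, its color and $\bar\theta_i$. The set of possible roles is finite and does not depend on $N$.

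Each agent also draws an exponential variable $Y_i$ of rate $\varepsilon/2$. The *leader* of $i$ is the agent $j$ that maximizes $Y_j-\mathrm{dist}(i,j)$. Agents with the same leader form a *cluster*. Leaders are found by propagating the largest offer, decreased by one at each hop, for $R=\lceil(2/\varepsilon)\log(N/\varepsilon)\rceil$ rounds.

**Step 4 (shared table)**: A term is *internal* to a cluster if its owner and its scope lie in that cluster. For each tuple of roles, the arrays $\omega_e\hat f_e$ of the internal terms with that tuple are summed along a tree to the leader. The leader chooses a table $\tau$ from roles to $[q]$ that maximizes
$$\sum_{e\text{ internal}}\omega_e\hat f_e\big((\tau(\mathrm{role}_j))_{j\in e}\big), \tag{9}$$
and sends it down the tree.

> **Algorithm 1: DRCP algorithm**
> **Input:** The accuracy $\varepsilon$.
> 1. Run $n$ episodes, and compute $\hat f_e$ and the signatures.
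> 2. For $m=1,\dots,K$, compute (6), run (4), and update (7).
> 3. Form the roles and the clusters.
> 4. Each leader maximizes (9) and distributes its table $\tau$. Each pass along the tree is stopped after $R$ rounds.
>
> **Output:** Agent $i$ uses $\hat\pi_i=\pi^{\tau(\mathrm{role}_i)}$, or $\pi^1$ if it received no table.

**Remark 2.** The output is coupled in the sense of [1], although not differentiably. The policy of an agent is determined by its own parameter and by a table held at most $R=O(\log N)$ hops away. Executing it requires no further communication.

## V. Performance analysis

### A. Intermediate lemmas

Call an agent *accurate* if all its estimates of $o_i$ are within $\nu_0$ of the truth. Below, $\|\cdot\|_\infty$ is the maximum over menu tuples.

**Lemma 4.** In Step 1, $\mathbb E\|\hat f_e-f_e\|_\infty\le\varepsilon$ for every $e$, and each agent is inaccurate with probability at most $\varepsilon/k$. Suppose that the agents in the scope of $e$ are accurate, and that each model among them is replaced by that of an accurate agent with the same signature. Then $f_e$ changes by at most $\varepsilon$ in $\|\cdot\|_\infty$.

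**Lemma 5.** Let $\hat J$ be the maximum of $\sum_e\omega_e\hat f_e$ over all menu assignments. Conditionally on Step 1,
$$\mathbb E\sum_e\omega_e\mu_e(\hat f_e)\ge\hat J-2\varepsilon,\qquad\mathbb E\sum_e\omega_e\mathbb 1\{\|D_{e,K}\|>\nu\}\le\varepsilon .$$

Step 2 thus produces an almost feasible SDP solution that is nearly as good as the best menu assignment. The next lemma is a version of the robustness theorem of [11].

**Lemma 6.** There is $\nu=\nu(k,q,\varepsilon)\in(0,1/q]$ with the following property. Suppose that vectors $v_{i,b}$ and distributions $\mu_e$ satisfy $|\langle v_{i,b},v_{j,b'}\rangle-\mu_e^{ij}(b,b')|\le5\nu$ for all terms $e$ of an instance, all $i,j\in e$, and all $b,b'$. Then the instance has an SDP solution $(\mu'_e)$ with $\|\mu'_e-\mu_e\|_1\le\varepsilon$ for all $e$.

**Lemma 7** ([18])**.** With probability at least $1-\varepsilon$, we have $\max_iY_i\le R$. In that case Step 3 finds the leaders correctly, and each cluster is spanned by a tree of depth at most $R$ rooted at its leader. For each $i$, the set $\mathcal N_i$ meets more than one cluster with probability at most $\varepsilon$.

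### B. Main results

Let $n_i=|\mathcal N_i|+|\mathcal T_i|$ be the size of the local description of agent $i$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. For every class $\mathcal C$ and every problem in $\mathcal C$, the output of Algorithm 1 satisfies
$$\mathbb E\,J(\hat{\boldsymbol\pi})\ \ge\ \Gamma_{\mathcal C}(J^*-12\varepsilon)-4\varepsilon . \tag{10}$$
The algorithm uses $O(1)$ episodes of length $O(1)$, and agent $i$ performs $O(n_i\log^2N)$ operations. It can be scheduled in either of two ways:

(i) $O(\log N)$ rounds, with $O(\log N)$ numbers per message and memory $O(n_i\log N)$;

(ii) $O(\log^2N)$ rounds, with $O(1)$ numbers per message and memory $O(n_i)$.

The hidden constants depend only on $|\mathcal S|,|\mathcal A|,k,\gamma$ and $\varepsilon$.

The algorithm does not depend on $\mathcal C$. Hence (10) applies to the smallest class that contains the given problem. The next two results show that this guarantee cannot be improved in polynomial time, under the stated hypotheses.

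**Theorem 3.** Assume the UGC. Let $\varepsilon>0$ and $\Gamma_{\mathcal C}(c)+2\varepsilon<c$. Then there is a finite subclass of $\mathcal C$ in which it is NP-hard to distinguish problems with $J^*\ge c-\varepsilon$ from problems with $J^*\le\Gamma_{\mathcal C}(c)+\varepsilon$.

A *planner* is a randomized polynomial-time algorithm that receives the full description of a problem and returns a tuple of local policies.

**Corollary 1.** Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\mathcal C$ be finite, and suppose that Assumptions 1 and 2 hold.

(i) Let $s\le c$. If some planner has expected return at least $s$ on every problem in $\mathcal C$ with $J^*\ge c$, then Algorithm 1 has expected return at least $s-4\varepsilon$ on every problem in $\mathcal C$ with $J^*\ge c+13\varepsilon$.

(ii) Let $\alpha\in[0,1]$. If some planner has expected return at least $\alpha J^*$ on every problem in $\mathcal C$, then Algorithm 1 has expected return at least $\alpha J^*-16\varepsilon$ on every such problem.

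We now turn to the number of rounds. An algorithm has *radius* $r$ if the policy returned by agent $i$ is a function of $N$, a common random seed, and the data of the agents in $\mathcal N_i^r$. These data include their identifiers, links, local models, terms and private random variables, among them those that drive their trajectories. Computation and message sizes are unrestricted.

Each round or environment step increases the radius by a bounded amount. Running $t$ iterations of the DSCP algorithm, with the coupled softmax policy of [1] and coupled radius $\kappa_p$, gives radius $O(t\kappa_p)$.

**Theorem 4.** Let $\varepsilon>0$ and $\Gamma^{\rm LP}_{\mathcal C}(c)<\infty$. There are $a>0$ and $\Delta<\infty$ such that the following holds for infinitely many $N$. For every algorithm of radius at most $a\log N$, some problem in $\mathcal C$ with $N$ agents and degrees at most $\Delta$ satisfies
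$$J^*\ge c-\varepsilon\qquad\text{and}\qquad\mathbb E\,J\le\Gamma_{\mathcal C}^{\rm LP}(c)+\varepsilon .$$

Suppose that $\Gamma^{\rm LP}_{\mathcal C}(c)<\Gamma_{\mathcal C}(c')$ for some $c'<c$. Theorems 2 and 4 then show that, for all small $\varepsilon$, the least radius at which (10) can be guaranteed is of order $\log N$.

**Remark 3.** These results describe the dependence on the network, and Algorithm 1 is not practical as stated. The menu is exponential in $|\mathcal S||\mathcal A|$, the number of roles is exponential in $qK$, and exhaustive search in (9) is exponential in the number of roles. Also, Corollary 1 compares worst cases over all networks. A planner may do better on a restricted family, such as networks with a prescribed degree bound.

### C. Extended results for time-dependent policies

The proofs use the stationarity of the policies only to obtain $\varepsilon$-menus in Lemma 1. Time-dependent local policies $\pi_{i,t}(a|s)$ also have such menus. One takes a fine net for the first $H$ steps and a fixed policy afterwards. This gives the following extension.

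**Corollary 2.** Theorems 2–4 remain valid when $J^*$, $\mathrm{opt}$, $\mathrm{lp}$ and $\mathrm{sdp}$ are defined with time-dependent local policies.

## VI. Example

We consider the simplest form of the path planning problem in [1]. There is one state, each robot chooses one of two routes, and every term equals $\mathbb 1\{a_i\ne a_j\}$. Call this class $\mathcal C_{\rm col}$. Encode the routes by $\pm1$, and let $m_i$ be the mean action of agent $i$. Then $f_e=(1-m_im_j)/2$.

**Stationarity**: All derivatives of $J$ vanish at $m=0$. The uniform policy is therefore stationary under every differentiable parameterization. It earns $J^*/2$ whenever the conflicting pairs form a bipartite graph.

**Small radius**: Give all pairs of a large set of variables equal weight, and let each $\mu_e$ be uniform on the two collision-free outcomes. This LP solution has value one. The objective is affine in each $m_i$, so $\mathrm{opt}$ is the largest cut fraction of the complete graph, which tends to $1/2$. Hence $\Gamma^{\rm LP}_{\mathcal C_{\rm col}}(1)\le1/2$. By Theorem 4, no algorithm of radius $o(\log N)$ guarantees a fixed ratio above $1/2$.

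**The DRCP algorithm**: Take an SDP solution, and let $m^b$ be the mean action of $\pi^b$. The vectors $g_i=\sum_bm^bv_{i,b}$ have norm at most one, and the value of the solution is $\sum_e\omega_e(1-\langle g_i,g_j\rangle)/2$. Complete them to unit vectors in mutually orthogonal new directions. A random hyperplane separates $g_i$ from $g_j$ with probability at least $\alpha_{\rm GW}(1-\langle g_i,g_j\rangle)/2$, where $\alpha_{\rm GW}>0.878$ [8]. Hence $\Gamma_{\mathcal C_{\rm col}}(c)\ge\alpha_{\rm GW}c$. Theorem 2 then gives, on every network and without any complexity hypothesis,
$$\mathbb E\,J(\hat{\boldsymbol\pi})\ge\alpha_{\rm GW}J^*-16\varepsilon .$$
According to the recent preprint [20], exceeding the ratio $\alpha_{\rm GW}$ for Max-Cut is NP-hard without assuming the UGC. None of our proofs uses that result.

## VII. Conclusions

For reward-coupled NMARL with independent local dynamics and reward terms of bounded size, one distributed learner attains the SDP guarantee of every model class on every network. Under the stated complexity hypotheses, neither centralization nor knowledge of the model allows a polynomial-time planner of local policies to guarantee more. Logarithmically many rounds suffice, and they are necessary to improve on the LP guarantee. It remains open to combine $O(\log N)$ rounds with constant-size messages, to obtain practical constants, and to allow coupled transitions.

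## VIII. Appendix

### A. Proof of Lemma 1

Under local policies, the trajectories of the agents are independent. The expected return of a term therefore depends only on the policies and models in its scope, and the identity follows by linearity.

Suppose that two local policies are within $\beta$ in total variation at every state. Their trajectories can be coupled so that the pairs at time $t$ differ with probability at most $(t+1)\beta$. Since $(1-\gamma)\sum_t\gamma^t(t+1)=1/(1-\gamma)$, changing all policies of a scope in this way changes $f_e$ by at most $k\beta/(1-\gamma)$. A finite $\beta$-net with $\beta=\varepsilon(1-\gamma)/k$ is thus an $\varepsilon$-menu. ∎

### B. Proof of Lemma 2

Monotonicity and the comparison follow from (2), since $\mathrm{lp}\ge\mathrm{sdp}$.

For convexity, take instances $I_1,I_2$ and $\lambda\in[0,1]$. Form their disjoint union, with the weights multiplied by $\lambda$ and $1-\lambda$. Its optimum is $\lambda\,\mathrm{opt}(I_1)+(1-\lambda)\,\mathrm{opt}(I_2)$. Two SDP solutions can be combined by taking the union of their menus, giving unused indices the zero vector, and embedding both vector systems so that the vectors $v_0$ coincide. The SDP value of the union is therefore at least $\lambda\,\mathrm{sdp}(I_1)+(1-\lambda)\,\mathrm{sdp}(I_2)$. Taking infima proves convexity. ∎

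### C. Proof of Lemma 3

Set $z_T=z$ and $z_{t-1}=P_{t-1}Mz_t$. We show by downward induction that $\langle z_t,Mz_t\rangle\ge\lambda\|z_t\|^2$ and $\|z_t\|\ge\lambda^{T-t}$.

The vector $z_t$ lies in the range of $P_t$, and hence in that of $P_{t-1}$. Thus $z_{t-1}=Az_t$, where $A=P_{t-1}MP_{t-1}$ is positive semidefinite. By the Cauchy–Schwarz inequality, the moments $h_j=\langle z_t,A^jz_t\rangle$ satisfy
$$\lambda\le h_1/h_0\le h_2/h_1\le h_3/h_2 .$$
Therefore $\|z_{t-1}\|^2=h_2\ge\lambda^2\|z_t\|^2$ and $\langle z_{t-1},Mz_{t-1}\rangle=h_3\ge\lambda\|z_{t-1}\|^2$.

Finally, $z_0=P_0MP_1\cdots MP_Tz$ is the image of $z$ under the adjoint of the stated product. ∎

### D. Proof of Theorem 1

For a matrix $A$ with row blocks $A_i$, put $|A|^2=\sum_id_i\|A_i\|^2$. This is the sum of $\|\psi\|_d^2$ over the columns $\psi$ of $A$. Define
$$\Psi_t=P_t\Phi_t,\qquad V_i=\sum_{t=0}^T\|(\Psi_t)_i\|^2,\qquad B=\sum_id_iV_i=\sum_{t=0}^T|\Psi_t|^2 .$$
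Put $s_0=\delta^3/27$, so that $|\Psi_0|^2\le|\Phi_0|^2\le s_0$. The spectrum of $M$ lies in $[1/2,5/4]$. The matrix $\Phi_t$ depends only on $\xi_0,\dots,\xi_{t-1}$, and none of the $\Psi_t$ depends on the vectors $\zeta_s$.

*Step 1: The blocks have bounded moments.* Fix $i$, and let $a_t=\|(\Phi_t)_i\|^2$. Given the past, the six columns of $y_{t,i}$ are independent centered Gaussian vectors whose covariance $\Sigma_t$ has trace $a_t$. Hence
$$\mathbb E\big[e^{-\|y_{t,i}\|^2}\mid\xi_0,\dots,\xi_{t-1}\big]=\det(I+2\Sigma_t)^{-3}\le(1+2a_t)^{-3}.$$
So $Z_t=\prod_{s\le t}(1+2a_s)^3e^{-\|y_{s,i}\|^2}$ is a nonnegative supermartingale with mean at most one.

The times at which $i$ is active form an initial segment, and $V_i$ is the sum of $a_t$ over it. If this segment is nonempty, (5) gives $Z_t\ge(1+2V_i)^3/e$ at its last time. The maximal inequality for nonnegative supermartingales yields $\mathbb P(V_i>v)\le e(1+2v)^{-3}$ for $v\ge0$. Therefore
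$$\mathbb EV_i^2\le\int_0^\infty\frac{2ev}{(1+2v)^3}\,dv=\frac e4<1,\qquad\mathbb EB\le k+1 . \tag{11}$$
Given all probes, $u_i$ is a centered Gaussian vector with second moment $LV_i$. Its fourth moment is then at most $3L^2V_i^2$, which proves the second claim.

*Step 2: Spent budget produces value.* Since the operator norm of $S-\delta I$ is at most two, every vector $\psi$ satisfies
$$\|M\psi\|_d^2\le\|\psi\|_d^2+\frac\delta2Q(\psi)-\frac{\delta^2}2\|\psi\|_d^2+\frac{\delta^2}4\|\psi\|_d^2 .$$
Equivalently,
$$Q(\psi)\ge\frac\delta2\|\psi\|_d^2+\frac2\delta\big(\|M\psi\|_d^2-\|\psi\|_d^2\big).$$
Sum this inequality over the columns of $\Psi_0,\dots,\Psi_T$. The left side becomes the conditional mean of $Q(u)/L$ given the probes. The differences on the right telescope, because $|M\Psi_t|\ge|\Psi_{t+1}|$. Thus
$$\mathbb E\,Q(u)\ge L\Big(\frac\delta2\mathbb EB-\frac{2s_0}\delta\Big)=12k\,\mathbb EB-\frac{48ks_0}{\delta^2}. \tag{12}$$

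*Step 3: Every removal spends budget.* Let $F$ be the set of agents that are inactive at time $T$, and put $d(F)=\sum_{i\in F}d_i$. By (5), $\mathbb 1\{i\in F\}\le\sum_{t\le T}\|y_{t,i}\|^2$. Also $|\Phi_{t+1}|^2\le2|\Psi_t|^2$. Hence
$$\mathbb E\,d(F)\le6\,\mathbb E\sum_{t=0}^T|\Phi_t|^2\le6s_0+12\,\mathbb EB . \tag{13}$$

*Step 4: The survivors have no profitable direction.* Let $\lambda_*\in[0,1]$ be the maximum of $Q(\psi)$ over the vectors in the range of $P_T$ with $\|\psi\|_d\le1$. Suppose that $\lambda_*>2\delta$. Then a unit vector in this range satisfies $\langle\psi,M\psi\rangle_d\ge1+\delta^2/4$. By Lemma 3, the operator
$$\Psi_T=\sigma P_TMP_{T-1}\cdots MP_0$$
has norm at least $\sigma(1+\delta^2/4)^T$ with respect to $\|\cdot\|_d$.

On the other hand, $d_i\ge1/N$ gives $\|\Psi_T\psi\|_d^2\le|\Psi_T|^2\|\psi\|^2\le NB\|\psi\|_d^2$ for every $\psi$. By (3), it follows that $B\ge(k+1)/\delta$. Markov's inequality and (11) now give $\mathbb P(\lambda_*>2\delta)\le\delta$. Hence $\mathbb E\lambda_*\le3\delta$.

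*Step 5: Conclusion.* Replacing $z$ by $P_Tz$ affects only the terms whose scope meets $F$. It sets some entries of $z_ez_e^\top$ to zero, so it changes $z_e^\top G_ez_e$ by at most $\|z_e\|^2\le k$. These terms have total weight at most $d(F)$. Therefore
$$Q(z)\le Q(P_Tz)+k\,d(F)\le(k+1)\lambda_*+k\,d(F).$$
Taking expectations and using (12), (13) and Step 4, we obtain
$$Q(z)-\mathbb E\,Q(u)\le3(k+1)\delta+6ks_0+\frac{48ks_0}{\delta^2}\le6k\delta+\frac{54ks_0}{\delta^2}=8k\delta .\qquad∎$$

### E. Proof of Lemma 4

Before truncation, $\hat f_e(\boldsymbol b)$ is an average of $n$ independent variables. Each has second moment at most $q^k$, and its mean is within $\gamma^H\le\varepsilon/2$ of $f_e(\boldsymbol b)$. The expected largest deviation from the mean, over at most $q^k$ tuples, is at most $(q^{2k}/n)^{1/2}\le\varepsilon/2$. Truncation does not increase the error.

Each of the $qH|\mathcal X|$ estimates of $o_i$ is unbiased before truncation, with variance at most $q/n$. By Chebyshev's inequality, agent $i$ is inaccurate with probability at most $q^2H|\mathcal X|/(n\nu_0^2)\le\varepsilon/k$.

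For two accurate agents with the same signature, the arrays $o$ differ by at most $3\nu_0$ in every entry. Under a menu policy, their laws at any time $t<H$ are therefore within $\varepsilon/(2k)$ in total variation. The product law on a scope changes by at most $\varepsilon/2$. The times $t\ge H$ contribute at most another $\varepsilon/2$. ∎

### F. Proof of Lemma 5

All expectations are conditional on Step 1. Let $\ell(D)=\sqrt{1+\|D\|^2}-1$. This function is convex, has a $1$-Lipschitz gradient, and vanishes at zero. Let $\mu_{e,m}$ be the empirical distribution of $\boldsymbol b_{e,1},\dots,\boldsymbol b_{e,m}$. Define $W_0=0$ and
$$W_m=\sum_e\omega_e\big[\mu_{e,m}(\hat f_e)-\Lambda\ell(D_{e,m})\big].$$

Fix $m$. Write $D_e=D_{e,m-1}$, and let $A_e$ be the matrix in the last parentheses of (7). We have $G_e=\nabla\ell(D_e)$, and convexity gives $\langle G_e,D_e\rangle\ge\ell(D_e)$. Smoothness then implies
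$$m\,\ell(D_{e,m})\le(m-1)\ell(D_e)+\langle G_e,A_e\rangle+\frac{\|A_e-D_e\|^2}{2m}. \tag{14}$$
By Theorem 1, $(\mathbb E\|A_e\|^2)^{1/2}\le k+\sqrt3kL\le2kL$. The matrix $D_e$ is zero or an average of earlier matrices of this kind. Hence $\mathbb E\|A_e-D_e\|^2\le16k^2L^2$.

Let $z^*$ be the indicator vector of a menu assignment that attains $\hat J$. By (6),
$$\sum_e\omega_e\big[\hat f_e(\boldsymbol b_{e,m})-\Lambda\langle G_e,A_e\rangle\big]\ge\hat J-\Lambda Q(z^*)+\Lambda Q(u_m).$$
Given the earlier iterations, Theorem 1 shows that the right side has mean at least $\hat J-8k\delta\Lambda=\hat J-\varepsilon$. Combining this with (14) gives
$$m\,\mathbb EW_m\ge(m-1)\,\mathbb EW_{m-1}+\hat J-\varepsilon-\frac{8\Lambda k^2L^2}m .$$
Summing over $m$ and using the choice of $K$ yields $\mathbb EW_K\ge\hat J-2\varepsilon$. The first claim follows because $\ell\ge0$.

Since $0\le\hat f_e\le1$, we also have $\Lambda\,\mathbb E\sum_e\omega_e\ell(D_{e,K})\le1+2\varepsilon\le3$. If $\|D\|>\nu$, then $\ell(D)\ge\nu^2/3$. The expected weight of such terms is thus at most $9/(\Lambda\nu^2)=\varepsilon$. ∎

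### G. Proof of Lemma 6

Constants in $O(\cdot)$ depend only on $k$ and $q$. Variables that lie in no term can be ignored. For each other variable $i$, let $p_i$ be its marginal in one term that contains it. Its marginal in any other term is $p_i+O(\nu)$. Define
$$g_{i,b}=v_{i,b}-p_i(b)\sum_{b'}v_{i,b'} .$$
Then $\sum_bg_{i,b}=0$, and for $i,j\in e$,
$$\langle g_{i,b},g_{j,b'}\rangle=\mu_e^{ij}(b,b')-p_i(b)p_j(b')+O(\nu). \tag{15}$$

*Repairing the vectors.* Put $\eta=\varepsilon/(4k)$, $\tilde p_i=(1-\eta)p_i+\eta\mathbf 1/q$, and $\Sigma(p)=\mathrm{diag}(p)-pp^\top$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The map $\Sigma$ is concave in the semidefinite order, so
$$\Sigma(\tilde p_i)\succeq(1-\eta)\Sigma(p_i)+(\eta/q)\Pi .$$
By (15), the Gram matrix $U_i$ of $(g_{i,b})_b$ equals $\Sigma(p_i)+O(\nu)$, and both matrices annihilate $\mathbf 1$. For small $\nu$, the matrix $\Sigma(\tilde p_i)-(1-\eta)^2U_i$ is therefore positive semidefinite and annihilates $\mathbf 1$.

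Realize it as the Gram matrix of vectors $h_{i,b}$, using a new orthogonal space for each $i$. These vectors sum to zero over $b$. With one more orthogonal unit vector $v_0$, set
$$v'_{i,b}=\tilde p_i(b)v_0+(1-\eta)g_{i,b}+h_{i,b}.$$
Then $\sum_bv'_{i,b}=v_0$, and the Gram matrix of $(v'_{i,b})_b$ is exactly $\mathrm{diag}(\tilde p_i)$.

*Repairing the distributions.* Fix $e$, and let $r=|e|$. Obtain $\tilde\mu$ from $\mu_e$ by resampling each coordinate uniformly and independently with probability $\eta$. Then $\tilde\mu\ge(\eta/q)^k$ everywhere, and $\|\tilde\mu-\mu_e\|_1\le2k\eta=\varepsilon/2$. For distinct $i,j\in e$, define
$$\alpha_i(b)=\tilde p_i(b)-\tilde\mu^{ii}(b,b),\qquad\beta_{ij}(b,b')=\langle v'_{i,b},v'_{j,b'}\rangle-\tilde\mu^{ij}(b,b').$$
Resampling multiplies covariances between different coordinates by $(1-\eta)^2$. By (15), both arrays are thus $O(\nu)$. They satisfy $\sum_b\alpha_i(b)=0$ and $\sum_{b'}\beta_{ij}(b,b')=\alpha_i(b)$. Put
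$$\mu'_e(\boldsymbol b)=\tilde\mu(\boldsymbol b)+q^{2-r}\sum_{\{i,j\}\subseteq e}\beta_{ij}(b_i,b_j)-(r-2)q^{1-r}\sum_{i\in e}\alpha_i(b_i),$$
where the first sum is over unordered pairs of distinct variables.

For $r\ge2$, the first correction has $(i,j)$-marginal $\beta_{ij}+(r-2)(\alpha_i+\alpha_j)/q$. The second has $(i,j)$-marginal $-(r-2)(\alpha_i+\alpha_j)/q$. So the pair marginals of $\mu'_e$ equal $\langle v'_{i,b},v'_{j,b'}\rangle$, and its single marginals equal $\tilde p_i$. For $r=1$, the formula gives $\mu'_e=\tilde p_i$ directly. Thus (1) holds. For small $\nu$, we also have $\mu'_e\ge0$ and $\|\mu'_e-\mu_e\|_1\le\varepsilon$. ∎

### H. Proof of Lemma 7

We have $\mathbb P(\max_iY_i>R)\le Ne^{-\varepsilon R/2}\le\varepsilon$, and ties have probability zero. If $j$ is the leader of $i$, then $\mathrm{dist}(i,j)\le Y_j$. Every agent on a shortest path from $i$ to $j$ also has leader $j$, since a better offer there would give a better offer at $i$. Each agent that is not a leader can therefore take as its parent a neighbor whose best offer is larger by exactly one. This gives the trees.

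If the best offer at $i$ exceeds all others by more than two, then all agents in $\mathcal N_i$ have the same leader. For every real $y$, we have $\mathbb P(Y_j>y+2)\ge e^{-\varepsilon}\mathbb P(Y_j>y)$. Condition on the other variables, take $y$ to be the threshold above which $j$ wins at $i$, and sum over $j$. The winner then has a margin above two with probability at least $e^{-\varepsilon}\ge1-\varepsilon$. ∎

### I. Proof of Theorem 2

Let $\mathrm{err}=\sum_e\omega_e\|\hat f_e-f_e\|_\infty$. By Lemma 4, $\mathbb E\,\mathrm{err}\le\varepsilon$. By Lemma 1, $\hat J\ge J^*-\varepsilon-\mathrm{err}$. Lemma 5 therefore gives
$$\mathbb E\sum_e\omega_e\mu_e(\hat f_e)\ge J^*-4\varepsilon . \tag{16}$$

*Step 1: The merged instance.* Call a term $e$ *good* if all of the following hold:

- $\max_iY_i\le R$;
- $e$ is internal to a cluster;
- the agents in its scope have distinct colors;
- these agents are accurate;
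- $\|D_{e,K}\|\le\nu$.

By Lemmas 4, 5 and 7 and the number of colors, each condition fails on terms of expected total weight at most $\varepsilon$. The terms that are not good thus have expected weight at most $5\varepsilon$.

Form an instance $I'$ from the good terms by merging the agents that have the same cluster and the same role. Give each merged variable the model of one of its accurate agents. The colors ensure that each scope still consists of distinct variables, so $I'$ is an instance of $\mathcal C$. By Lemma 4, its payoffs $f'_e$ satisfy
$$\|f'_e-\hat f_e\|_\infty\le\varepsilon+\|f_e-\hat f_e\|_\infty . \tag{17}$$

*Step 2: Its SDP value is large.* Let $e$ be good and $i\in e$. By (8), $\|\theta_i\|^2\le1+q\nu\le4$, and hence $\|\bar\theta_i-\theta_i\|\le\nu$. Replacing the parameters by their net points changes the inner products of their rows by at most $4\nu$.

Merged agents have the same $\bar\theta_i$. The rows of these matrices, together with the distributions $\mu_e$, therefore satisfy the hypothesis of Lemma 6 for $I'$. Thus
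$$\mathrm{sdp}(I')\ge\sum_{e\text{ good}}\omega_e\mu_e(f'_e)-\varepsilon\ge\sum_{e\text{ good}}\omega_e\mu_e(\hat f_e)-\mathrm{err}-2\varepsilon .$$
With (16) and Step 1, this gives $\mathbb E\,\mathrm{sdp}(I')\ge J^*-12\varepsilon$.

*Step 3: The output is nearly as good as its optimum.* Suppose that $\max_iY_i\le R$. Every menu assignment of $I'$ is induced by a choice of one table per cluster. All payoffs are nonnegative, and the leaders maximize (9). Hence, by (17) and Lemma 1,
$$J(\hat{\boldsymbol\pi})\ge\max_{\text{tables}}\sum_{e\text{ internal}}\omega_e\hat f_e-\mathrm{err}\ge\max_{\text{tables}}\sum_{e\text{ good}}\omega_ef'_e-\varepsilon-2\,\mathrm{err}\ge\mathrm{opt}(I')-2\varepsilon-2\,\mathrm{err}.$$
If $\max_iY_i>R$, then $I'$ is empty and the resulting bound is trivial.

By (2), $\mathrm{opt}(I')\ge\Gamma_{\mathcal C}(\mathrm{sdp}(I'))$. Lemma 2 and Jensen's inequality now give
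$$\mathbb E\,J(\hat{\boldsymbol\pi})\ge\Gamma_{\mathcal C}\big(\mathbb E\,\mathrm{sdp}(I')\big)-4\varepsilon\ge\Gamma_{\mathcal C}(J^*-12\varepsilon)-4\varepsilon .$$

*Step 4: Resources.* Sampling takes $O(1)$ episodes, steps and rounds. Clustering and the table computation take $O(R)=O(\log N)$ rounds with messages of constant size. The maximization of (9) has constant size.

There are $K=O(1)$ calls of (4), each with $T=O(\log N)$. An owner adds up the contributions of its terms before sending them to a neighbor. Applying $M$ to one vector thus costs two rounds, $O(1)$ numbers per message, and $O(n_i)$ operations at agent $i$.

Propagating all $T+1$ pairs $(\xi_t,\zeta_t)$ together, as in Section IV-A, gives schedule (i). For schedule (ii), draw and propagate the pairs one after another. To apply $\Phi_t$ to a new pair, each agent only needs to remember the time at which it became inactive. It also keeps its budget and its partial sum of $u_i$. Both schedules apply $M$ to $O(T^2)$ vectors in each call. ∎

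### J. Proof of Theorem 3

We use the following theorem of Raghavendra [9].

> Fix a finite domain and finitely many payoff functions with values in $[0,1]$. Suppose that an instance built from them, with weights of total one, has a solution of (1) with value at least $c$, and no assignment with value above $s$. Assuming the UGC, for every $\eta>0$ it is NP-hard to distinguish instances built from the same functions with optimum at least $c-\eta$ from those with optimum at most $s+\eta$.

Put $\eta=\varepsilon/3$. Choose an instance $I$ of $\mathcal C$, with variable set $\mathcal V$, such that $\mathrm{sdp}(I)\ge c$ and $\mathrm{opt}(I)\le\Gamma_{\mathcal C}(c)+\eta$. Choose an SDP solution of value at least $c-\eta$, and enlarge its menu to an $\eta$-menu of size $q$. If necessary, add a zero payoff on an existing scope to bring the total weight to one.

*Preserving the local models.* Take the domain $[q]^{\mathcal V}$. For each term $e=(i_1,\dots,i_r)$ of $I$, define the payoff
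$$F_e(B_1,\dots,B_r)=f_e\big(B_1(i_1),\dots,B_r(i_r)\big).$$
Replacing each $f_e$ by $F_e$ in $I$ leaves the menu optimum unchanged. The SDP solution carries over when $b$ is identified with the constant function $b$ on $\mathcal V$. By the quoted theorem, it is NP-hard to distinguish instances built from the $F_e$ with optimum at least $c-2\eta$ from those with optimum at most $\Gamma_{\mathcal C}(c)+2\eta$.

Given such an instance, split each variable $w$ into variables $(w,i)$, $i\in\mathcal V$, and give $(w,i)$ the model of $i$. Replace an occurrence of $F_e$ on $(w_1,\dots,w_r)$ by the term $e$ on $((w_1,i_1),\dots,(w_r,i_r))$. These variables are distinct because the $i_j$ are distinct. Delete the zero payoffs. The result is an instance of $\mathcal C$ with the same menu optimum. By Lemma 1, its optimum over all local policies is at least $c-2\eta$ in the first case, and at most $\Gamma_{\mathcal C}(c)+3\eta$ in the second.

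*Building the network.* Consider any instance with $N_1$ variables and $N_2$ terms. Make each variable an agent that owns no term, and add $m$ further agents, called *observers*. For each term $e$, let $\lfloor\omega_em\rfloor$ separate observers own one copy of it with weight one, and link each of them to its scope. The total weight of $e$ becomes $\lfloor\omega_em\rfloor/(m+N_1)\le\omega_e$. The sum of all weight losses is at most $(N_1+N_2)/m$.

Take $m=\lceil(N_1+N_2)/\eta\rceil$. We obtain a problem of polynomial size with $J^*\ge c-3\eta$ in the first case, and $J^*\le\Gamma_{\mathcal C}(c)+3\eta$ in the second. If the observers are given a model from $I$, only the finitely many models and functions of $I$ are used. ∎

### K. Proof of Corollary 1

For (i), we claim that $\Gamma_{\mathcal C}(c')\ge s$ for every $c'>c$. Otherwise, choose $\eta>0$ with $\eta\le c'-c$ and $\Gamma_{\mathcal C}(c')+4\eta<s$. Consider the problems of Theorem 3 for $c'$ and $\eta$.

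If $J^*\ge c'-\eta$, the planner has expected return at least $s$. Since $J\le1$, it returns a policy with $J\ge s-\eta$ with probability at least $\eta$. In the other case, every policy has $J<s-3\eta$. A returned policy can be evaluated within $\eta$ in polynomial time, by rounding it to a fixed menu and using fixed rational approximations of the payoffs. Repeating the planner a constant number of times thus distinguishes the two cases. This contradicts $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and (i) follows from (10).

For (ii), apply the claim with $s=\alpha c$ for every $c\in(0,c')$. This gives $\Gamma_{\mathcal C}(c')\ge\alpha c'$ for $c'>0$, and the inequality is trivial for $c'\le0$. Now apply (10). ∎

### L. Proof of Theorem 4

Put $\eta=\varepsilon/4$. Choose an instance $I$, with variable set $\mathcal V$, such that $\mathrm{lp}(I)\ge c$ and $\mathrm{opt}(I)\le\Gamma^{\rm LP}_{\mathcal C}(c)+\eta$. Choose an $\eta$-menu of size $q$ that supports an LP solution $(\mu_e)$ of value at least $c-\eta$. The LP solutions on this menu form a rational polytope, so we may take $(\mu_e)$ rational. Let $p_i$ be its marginals.

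Build a base problem from $I$ with $m$ observers, as in the proof of Theorem 3. Take $m$ so large that the weight loss is at most $\eta$ and
$$m>8k|\mathcal V|\eta^{-2}\log q . \tag{18}$$
The base network is bipartite, with degrees at most $\Delta=\max\{m,k,2\}$.

An *$h$-lift* replaces each agent by $h$ copies, and each link by a perfect matching between the two sets of copies. A copy of an observer owns the same term, applied to the copies matched to it. A lift has $N=h(m+|\mathcal V|)$ agents. Let $h$ tend to infinity through multiples of the denominators of all $\mu_e$. We compare two random lifts, each with uniformly random distinct identifiers.

*The planted lift has a large optimum.* Label the copies of each variable $i$ with menu indices in the proportions $p_i$. Label the copies of each observer of $e$ with tuples in the proportions $\mu_e$. Choose the matchings independently and uniformly among those that respect the labels. Such matchings exist because the marginals agree. Following the labels gives $J^*\ge c-2\eta$ in every planted lift.

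*The uniform lift has a small optimum.* Choose all matchings independently and uniformly. Fix a menu assignment of the $h|\mathcal V|$ variable copies. Each observer copy sees independent draws from the empirical distributions of this assignment over the copies of its variables. The total payoff of all observers thus has mean at most $hm\,\mathrm{opt}(I)$.

Expose the at most $kmh$ matching edges one at a time. A transposition in a matching changes the total payoff by at most two, so the martingale differences are at most two in absolute value. By Azuma's inequality, the total exceeds its mean by $\eta mh$ with probability at most $\exp(-\eta^2mh/(8k))$. Take a union bound over the $q^{h|\mathcal V|}$ assignments, and use (18) and Lemma 1. With probability tending to one, the uniform lift has $J^*\le\mathrm{opt}(I)+2\eta$.

*The algorithm performs alike on both.* Let $a=1/(4\log\Delta)$, and let the algorithm have radius $r\le a\log N$. Explore the ball of radius $r+2$ around a fixed observer copy. It has $O(\Delta^r)$ agents and links. In either lift, each newly exposed edge chooses its endpoint uniformly among $\Omega(h)$ remaining copies. The ball therefore contains a cycle with probability $O(\Delta^{2r}/h)=O(N^{-1/2})$.

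If the ball has no cycle, it is isomorphic to the corresponding ball in the universal cover of the base problem, with the same models and terms. The return of the observer depends only on the policies of its neighbors. These are determined by the data in the ball, by $N$, and by the common seed. The identifiers and random variables have the same law in both lifts. Given that the ball has no cycle, the expected return of the observer is thus the same in both.

Averaging over the observers gives
$$\mathbb E_{\rm planted}J\le\mathbb E_{\rm uniform}J+o(1)\le\Gamma^{\rm LP}_{\mathcal C}(c)+3\eta+o(1),$$
where the $o(1)$ term does not depend on the algorithm. For large $h$, some planted lift with some choice of identifiers therefore has both required properties. ∎
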